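\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}

\title[An elementary proof of global convergence guarantees]{An elementary proof of global convergence guarantees for some iterative algorithms on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong has stated a global convergence theorem for four optimisation algorithms on Riemannian manifolds. It asserts that cluster points are critical, that the iterates converge under a countability or \L ojasiewicz assumption, and that saddle points are almost surely avoided. We give a short elementary proof, which needs neither Nash's embedding theorem nor any stable manifold theorem. The statement requires three corrections, and we show by examples that it is false without any one of them.
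\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a Riemannian manifold of dimension $k$, not necessarily complete, and let $f:X\to\R$ be a cost function. An iterative algorithm for minimising $f$ constructs a sequence $\{x_n\}$ from an initial point $x_0$. Following Truong \cite{T}, we ask two things of it.

\textbf{Task 1: Convergence.} Cluster points of $\{x_n\}$ should be critical. Under mild assumptions, a sequence which has a cluster point should converge.

\textbf{Task 2: Avoidance of saddle points.} We say that an algorithm \emph{avoids} a set $\Sigma$ if the initial points whose sequences converge to a point of $\Sigma$ form a (Lebesgue) null set. A \emph{generalised saddle point} is a critical point near which $f$ is $C^2$ and at which $\Hess f$ has a negative eigenvalue. It is a \emph{saddle point} if the Hessian there is also invertible. Such points should be avoided.

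The main result of \cite{T}, Theorem 1.2 there, addresses these tasks for Backtracking Gradient Descent (GD), Local Backtracking GD, New Q-Newton's method (NQN, from \cite{T3}) and Backtracking New Q-Newton's method (BNQN, from \cite{T2}). For Task 1, its proof embeds $X$ into a projective space through Nash's theorem, and then applies a connectedness theorem for cluster sets. For Task 2, it uses perturbation theory for spectral projections and, like \cite{LSJR,PP,MB1}, the center-stable manifold theorem. The more recent approach to saddle avoidance in \cite{MB2} constructs invariant Lipschitz graphs by the graph transform.

Our proof needs none of these tools. For Task 1, we surround a cluster point by a small sphere which contains no critical point. For Task 2, one inequality shows that the points trapped near a saddle meet each line in an unstable direction at most once. Beyond calculus and basic topology, we use only the theorems of Fubini and Rademacher.

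\subsection{The main results}

The algorithms, their parameters and the conditions on retractions are recalled in Section 2. Below, $L$ is the local Lipschitz bound used by Local Backtracking GD, and $\tau$ is the exponent in the modified Hessian $\Hess f+\delta_j\|\grad f\|^\tau\Id$.

\begin{theorem}\label{main}
Let $R$ be a strong local retraction on $X$. Let $f$ be $C^1$ for the gradient methods, and $C^2$ for NQN and BNQN.

1) Let $p$ be a cluster point of a sequence $\{x_n\}$ constructed by Backtracking GD, Local Backtracking GD or BNQN.

1i) The point $p$ is critical.

1ii) If a neighbourhood of $p$ contains at most countably many critical points, then $x_n\to p$. For BNQN we assume here that
\begin{itemize}
\item[(C1)] $\tau<1$, or $\Hess f(p)$ is invertible.
\end{itemize}

1iii) If $|f-f(p)|^\mu\le C\|\grad f\|$ near $p$, with $C>0$ and $0<\mu<1$, then $x_n\to p$ for both gradient methods.

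2) Saddle points are avoided in the following sense.

2i) Let $\grad f$ be locally Lipschitz, and let $\Sigma$ be a set of generalised saddle points. Assume that
\begin{itemize}
\item[(C2)] $L(\Sigma)$ is a null subset of $\R$;
\item[(C3)] $R$ is analytic-like, or $L\ge L_0$, where $L_0$ is a certain continuous function depending only on $f$ and $R$.
\end{itemize}
Then for all $\alpha,\beta$ and almost all $\delta_0$, Local Backtracking GD avoids $\Sigma$.

2ii) Let $R$ be analytic-like, and let $\Hess f$ be differentiable almost everywhere. Then for almost all $(\delta_0,\dots,\delta_k)$, NQN and BNQN avoid the set of saddle points near which $f$ is $C^3$.
\end{theorem}

\textbf{Comparison with the statement in \cite{T}.} Conditions (C1)--(C3) do not appear in \cite{T}. Section 3 shows that the theorem stated there is false if any one of them is omitted, even for smooth data on a Euclidean space and for an open set of parameters. Condition (C2) is automatic for the set of all saddle points and isolated generalised saddle points, which is countable. By 1ii), such points are then almost surely not even cluster points. If $L$ is constant, (C2) holds for the set of all generalised saddle points. For the exponential map of any $X$, (C3) can be dropped; see the end of Section 2.

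The other hypotheses come from the detailed statements in \cite[Section 2]{T}. As in Theorem 2.19 there, a ``bounded subsequence'' is understood to be one lying in a compact set. Theorem 2.20 there assumes that $\grad f$ is locally Lipschitz. Theorem 2.21 there assumes that $R$ is analytic-like and that $f$ is $C^3$ on all of $X$, which is more than we need in 2ii). The introduction of \cite{T} mentions $C^3$ regularity only near saddle points. Whether a merely continuous Hessian suffices elsewhere is settled neither in \cite{T} nor here.

\textbf{Origin of the ideas.} Part 1i) is the usual argument for Armijo's rule \cite{Ar}. Part 1ii) localises Ostrowski's argument on cluster sets \cite{O}, and 1iii) is the argument of \cite{AMA}. Inequality \eqref{cone} is a form of the classical cone condition \cite[Section 6.2]{KH}, and the comparison of two orbits near a saddle also appears in \cite{J}. The covering argument is from \cite{PP}. The use of a countable family of maps and of a generic learning rate is from \cite{MB1}. Applying Fubini's theorem in $\delta$ and letting $\delta\to\infty$ are ideas of \cite{T}.

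\section{Optimisation on Riemannian manifolds}

Throughout, $g=\grad f$ and $d$ is the Riemannian distance.

\subsection{Preliminaries on retractions}

\begin{definition}
A \emph{strong local retraction} consists of a continuous function $r:X\to(0,\infty]$ and a $C^1$ map $(x,v)\mapsto R_x(v)\in X$, defined for $v\in T_xX$ with $\|v\|<r(x)$, such that $R_x(0)=x$ and $DR_x(0)=\Id$.
\end{definition}

In \cite{T} each $R_x$ is also a diffeomorphism onto its image, but we do not use this. Since $R$ and $f\circ R$ are $C^1$, integration along the segment $[0,v]$ gives, as $(x,v)\to(p,0)$,
\begin{equation}\label{first}
d(x,R_x(v))\le2\|v\|,\qquad f(R_x(v))=f(x)+\langle g(x),v\rangle+o(\|v\|).
\end{equation}

Let $u$ be a vector field differentiable at $x$, with $\|u(x)\|<r(x)$. The derivative $D$ of $y\mapsto R_y(u(y))$ at $x$ depends only on $v=u(x)$ and $M=\nabla u(x)$. It equals $\Id+M$ when $v=0$. Put $J_x(v,M)=\det(D^*D)$. This is continuous in $(x,v,M)$, and $J_x(0,0)=1$.

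\begin{definition}
$R$ is \emph{analytic-like} if, for every $x$ and all rational functions $v(s),M(s)$ of a real variable, the function $J_x(v(s),M(s))$ is either identically zero or almost everywhere nonzero on its domain.
\end{definition}

Definition 2.13 of \cite{T} asks that the Jacobian be an analytic function of a rational function of $s$, and the proof of Theorem 2.16 there uses one such formula on the whole domain. That implies the dichotomy above.

\begin{example}
Since $\mathbb{C}$ minus a finite set is connected, the dichotomy holds whenever $J_x$ is a rational or an entire function of $(v,M)$. This covers $R_x(v)=x+v$ on open subsets of $\R^k$. On the unit sphere, it covers both $(x+v)/\|x+v\|$ and the exponential map.
\end{example}

\subsection{The algorithms}

All four algorithms have the form
\[
x_{n+1}=R_{x_n}\big(-t(x_n)w(x_n)\big),
\]
with $w=0$ at critical points. Armijo's condition with constant $a\in(0,1)$ is
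\begin{equation}\label{armijo}
f(R_x(-tw))\le f(x)-at\langle g,w\rangle .
\end{equation}
If $\langle g,w\rangle>0$, it holds for all small $t>0$ by \eqref{first}. Fix $0<\alpha,\beta<1$.

\begin{definition}[Gradient methods]
Let $w=g$ and $\delta_0>0$. The learning rate $t(x)$ is the largest $t\in\{\beta^m\delta_0:m\ge0\}$ which satisfies $t\|g(x)\|<r(x)/2$ and passes one more test.

In \emph{Backtracking GD}, the test is \eqref{armijo} with $a=\alpha$.

In \emph{Local Backtracking GD}, the test is $t<\alpha/L(x)$. Here $L$ is a given positive continuous function such that
\[
\|\nabla(f\circ R_x)(v)-g(x)\|\le L(x)\|v\|\qquad\text{for }\|v\|<r(x).
\]
Integrating this bound gives \eqref{armijo} with $a=1/2$.
\end{definition}

For a symmetric operator $A$, write $|A|=(A^2)^{1/2}$. This depends smoothly on $A$ as long as $A$ is invertible.

\begin{definition}[Newton type methods]
Fix $\tau>0$, distinct real numbers $\delta_0,\dots,\delta_k$, and numbers $1=\gamma_1<\gamma_2<\cdots$ tending to $\infty$. Put
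\[
A_\delta=\Hess f+\delta\|g\|^\tau\Id,\qquad w=|A_{\delta_j}|^{-1}g,\qquad \kappa=\tfrac12\min_{i\ne l}|\delta_i-\delta_l|,
\]
with $j=j(x)$ as below. Let $\lambda(x)$ be the largest $1/\gamma_i$ with $\|w(x)\|/\gamma_i<r(x)/2$.

In \emph{NQN}, $j$ is the first index for which $A_{\delta_j}$ is invertible, and $t=\lambda$.

In \emph{BNQN}, $j$ is the first index for which $|A_{\delta_j}|\ge\kappa\|g\|^\tau\Id$, and $t$ is the largest number in $\{\beta^m\lambda:m\ge0\}$ satisfying \eqref{armijo} with $a=1/3$.
\end{definition}

When $g(x)\ne0$ the index $j$ exists, because each of the $k$ eigenvalues of $\Hess f(x)$ rules out at most one index. In \cite{T} one has $\tau>1$, and Riemannian BNQN is defined by reference to the Euclidean algorithm, whose selection rule and constant $1/3$ we have kept.

\subsection{Two useful lemmas}

Let $H$ map an open subset of $X$ into $X$. Call $H$ \emph{regular} if it has an invertible derivative at almost every point of its domain. Call a fixed point $p$ \emph{unstable} if $H$ is $C^1$ near $p$ and $DH(p)$ is symmetric with an eigenvalue greater than $1$.

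\begin{lemma}\label{avoid}
Let $\mathcal H$ be a countable family of regular maps. Consider all sequences $x_{n+1}=H_n(x_n)$, with $H_n\in\mathcal H$, such that $H_n$ is eventually equal to a single map and $x_n$ converges to an unstable fixed point of that map. Their initial points form a null set.
\end{lemma}

\begin{proof}
\emph{Trapped points form a null set.} Let $p$ be an unstable fixed point of $H$. Use normal coordinates at $p$, and put $T=DH(0)$. Split each vector orthogonally as $\xi=\xi_u+\xi_c$, where $\xi_u$ lies in the sum of the eigenspaces of $T$ with eigenvalues of modulus greater than $1$. Put
\[
V(\xi)=\|\xi_u\|-\|\xi_c\|.
\]
Choose $\epsilon>0$ with $\|T\xi_u\|\ge(1+4\epsilon)\|\xi_u\|$ for all $\xi$, and a closed ball $U$ around $0$ on which $\|DH-T\|\le\epsilon$. For $x,y\in U$ and $\xi=x-y$, the vector $H(x)-H(y)$ is within $\epsilon\|\xi\|$ of $T\xi$. Hence
\begin{equation}\label{cone}
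V(H(x)-H(y))\ge(1+4\epsilon)\|\xi_u\|-\|\xi_c\|-2\epsilon\|\xi\|\ge(1+2\epsilon)V(x-y).
\end{equation}
Let $K_U$ be the compact set of points whose forward $H$-orbit stays in $U$. As $U$ is bounded, iterating \eqref{cone} gives $V(x-y)\le0$ for all $x,y\in K_U$. So $K_U$ meets each line parallel to an expanding eigenvector at most once. By Fubini's theorem it is null.

\emph{Preimages of null sets are null} (compare \cite{Po}). We work in charts. If $DH(x)$ is invertible, there is an integer $m$ such that $\|H(y)-H(x)\|\ge\|y-x\|/m$ whenever $\|y-x\|<1/m$. Cut the set of points $x$ with a given $m$ into countably many pieces of diameter less than $1/m$. On each piece, $H$ is injective with a Lipschitz inverse, and this inverse maps null sets to null sets. If $H$ is regular, the pieces cover almost all of its domain.

\emph{Conclusion.} For each $H\in\mathcal H$, the interiors of countably many of the balls $U$ cover all unstable fixed points of $H$. A sequence as in the statement has a term in one of the corresponding sets $K_U$. So $x_0$ lies in the preimage of one of countably many null sets under one of the countably many finite compositions of maps in $\mathcal H$.
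\end{proof}

We will apply this to the following maps, each defined on the open set where its formula makes sense:
\[
G_t(x)=R_x(-tg(x)),\qquad N_{t,\delta}(x)=R_x\big(-t|A_\delta(x)|^{-1}g(x)\big).
\]

\begin{lemma}\label{generic}
Let $R$ be analytic-like.

a) If $g$ is locally Lipschitz, then $G_t$ is regular for almost all $t>0$.

b) If $f$ is $C^2$ and $\Hess f$ is differentiable almost everywhere, then for each $t>0$ the map $N_{t,\delta}$ is regular for almost all $\delta$.
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to show that for almost every $x$, the derivative at $x$ is invertible for almost all parameters for which the map is defined at $x$.

a) By Rademacher's theorem we may assume that $g$ is differentiable at $x$. The function $J_x(-tg(x),-t\nabla g(x))$ equals $1$ at $t=0$, so it is nonzero for almost all $t$.

b) Critical points in the domain of $N_{t,\delta}$ are non-degenerate, hence countable in number. So we may assume that $g(x)\ne0$ and that $\Hess f$ is differentiable at $x$. Fix $\delta_*$ with $A_{\delta_*}(x)$ invertible, and put $b=A_{\delta_*}|A_{\delta_*}|^{-1}g$. For $(y,\delta)$ near $(x,\delta_*)$, the operators $A_\delta(y)$ and $A_{\delta_*}(y)$ have the same eigenvectors, with eigenvalues of the same signs. Therefore
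\[
N_{t,\delta}(y)=R_y(u_\delta(y)),\qquad u_\delta=-tA_\delta^{-1}b .
\]
Now keep $b$ fixed and let $\delta$ range over $\R$. At $x$, both $u_\delta$ and
\[
\nabla u_\delta=tA_\delta^{-1}(\nabla A_\delta)A_\delta^{-1}b-tA_\delta^{-1}\nabla b
\]
are rational in $\delta$, and are $O(1/\delta)$ as $\delta\to\infty$. So $J_x(u_\delta(x),\nabla u_\delta(x))$ tends to $1$, and is therefore nonzero almost everywhere on its domain. This proves the claim for $\delta$ near $\delta_*$, and countably many such neighbourhoods suffice.
\end{proof}

\subsection{Proof of the global convergence guarantees}

\begin{proof}[Proof of Theorem \ref{main}]
In part 1), every step satisfies \eqref{armijo}. Hence $e_n=f(x_n)-f(p)$ decreases to $0$.

\textbf{1i)} Suppose that $g(p)\ne0$. Near $p$, the norm $\|w\|$ is bounded, while $\langle g,w\rangle$ and $r$ have positive lower bounds. For BNQN this uses $|A_{\delta_j}|\ge\kappa\|g\|^\tau\Id$, and it gives a positive lower bound for $\lambda$ too. By \eqref{first} and the continuity of $L$, all small $t$ pass the tests, uniformly for $x$ near $p$. So $t(x)$ has a positive lower bound near $p$. By \eqref{armijo}, each of the infinitely many visits to this neighbourhood lowers $e_n$ by at least a fixed amount, which is impossible.

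\textbf{1ii)} If $q$ is a critical point close enough to $p$, then $w(x)\to0$ as $x\to q$. This is clear when $w=g$. For BNQN it follows from (C1): we always have $\|w\|\le\|g\|^{1-\tau}/\kappa$, and $\|w\|=O(\|g\|)$ near a non-degenerate critical point.

There are arbitrarily small $\rho>0$ such that no critical point is at distance exactly $\rho$ from $p$. The closed ball $U$ with centre $p$ and radius $\rho$ is compact, and is visited infinitely often. Suppose that $x_n\in U$ and $x_{n+1}\notin U$ for infinitely many $n$. Along a subsequence of these, $x_n\to q\in U$, and $q$ is critical by 1i). Since $t$ is bounded and $w(x_n)\to0$, we also have $x_{n+1}\to q$ along this subsequence. Then $d(p,q)=\rho$, a contradiction. So the sequence eventually stays in $U$, and $x_n\to p$.

\textbf{1iii)} Put $K=2C/(a(1-\mu))$. If $x_n$ is close to $p$ and not critical, then concavity, \eqref{armijo}, the gradient inequality and \eqref{first} give
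\[
K\big(e_n^{1-\mu}-e_{n+1}^{1-\mu}\big)\ge K(1-\mu)\frac{e_n-e_{n+1}}{e_n^{\mu}}\ge2t(x_n)\|g(x_n)\|\ge d(x_n,x_{n+1}).
\]
If $x_n$ is critical, then $x_{n+1}=x_n$. So there is $\rho>0$ such that $E_n=d(x_n,p)+Ke_n^{1-\mu}$ satisfies $E_{n+1}\le E_n$ whenever $E_n<\rho$. Since $\liminf E_n=0$, we get $E_n\to0$.

\textbf{2i)} Let $\mathcal H$ consist of the maps $G_t$ with $t=\beta^m\delta_0$, each restricted to $\{tL<1\}$. If $R$ is analytic-like, they are all regular for almost all $\delta_0$, by Lemma \ref{generic}. For general $R$, recall that $g$ and $\nabla g$ are locally bounded. So locally there is a constant $\ell>0$ such that $J_x(-tg,-t\nabla g)>0$ for $0<t<1/\ell$, wherever $\nabla g$ exists. Patch these constants into a function $L_0$ by a partition of unity. If $L\ge L_0$, the maps in $\mathcal H$ are regular for every $\delta_0$.

By (C2), for almost all $\delta_0$ none of the numbers $\alpha/(\beta^m\delta_0)$ lies in $L(\Sigma)$. Then $t(x)$ is a constant $t$ near each $p\in\Sigma$. As $DG_t(p)=\Id-t\Hess f(p)$, the fixed point $p$ of $G_t$ is unstable, and Lemma \ref{avoid} applies.

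\textbf{2ii)} Let $\mathcal H$ consist of the maps $N_{t,\delta_j}$ with $t=\beta^m/\gamma_i$. By Lemma \ref{generic}, they are all regular for almost all $(\delta_0,\dots,\delta_k)$. Let $p$ be a saddle point near which $f$ is $C^3$. By Lemma \ref{avoid}, it remains to show that $p$ is an unstable fixed point of $N=N_{1,\delta_0}$, and that both algorithms coincide with $N$ near $p$.

Since $B=\Hess f(p)$ is invertible, we have $j=0$ and $\lambda=1$ near $p$. So NQN coincides with $N$ there. In a punctured neighbourhood of $p$, the derivative of $|A_{\delta_0}|^{-1}$ is $O(1+\|g\|^{\tau-1})$, so its product with $g$ tends to $0$ at $p$. Hence $w$ is $C^1$ near $p$, with $\nabla w(p)=|B|^{-1}B$. In normal coordinates, write $x=x_++x_-$ according to the signs of the eigenvalues of $B$. Then $DN(p)x=x-|B|^{-1}Bx=2x_-$, so $p$ is unstable.

Finally, put $q_\pm=\langle|B|x_\pm,x_\pm\rangle$. Taylor's formula gives
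\[
f(x)-f(N(x))=\tfrac12q_++\tfrac32q_-+o(\|x\|^2),\qquad\langle g,w\rangle=q_++q_-+o(\|x\|^2).
\]
So $t=1$ satisfies \eqref{armijo} with $a=1/3$ near $p$, and BNQN also coincides with $N$ there.
\end{proof}

\textbf{Remarks.} These two complements are not needed for Theorem \ref{main}.

1) Condition (C2) can be dropped if the algorithm is modified, in the spirit of \cite{MB1}, to use the learning rate $\min_{m\le n}t(x_m)$ at step $n$. Along a convergent sequence this rate is eventually constant, which is all that Lemma \ref{avoid} requires.

2) Lemma \ref{generic} a) holds for $R=\exp$ on every $X$, so (C3) can be dropped in that case. The reason is the classical fact that focal points are isolated. In a parallel frame along $t\mapsto G_t(x)$, the matrix $Y(t)=DG_t(x)$ solves the Jacobi equation with $Y(0)=\Id$ and $Y'(0)=-\nabla g(x)$, which is symmetric. Hence $Y^*Y'$ is symmetric for all $t$. It follows that $Y'(t_0)$ maps $\ker Y(t_0)$ isomorphically onto the orthogonal complement of the image of $Y(t_0)$. Thus $\det Y(t)\sim c(t-t_0)^{\dim\ker Y(t_0)}$ with $c\ne0$, and the zeros of $\det Y$ are isolated.

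\section{Examples showing that the corrections are needed}

Here $X$ is a Euclidean space. Definition 2.9 of \cite{T} imposes one further condition on $L$, which in this setting follows from
\begin{equation}\label{extra}
\|R_p(v)-R_q(v')\|\ge\tfrac12\|p-q\|-(\inf L)\|v-v'\|.
\end{equation}
Both of our examples for Local Backtracking GD satisfy \eqref{extra}.

\begin{example}[Condition (C1)]
Let $X=\R$, $R_x(v)=x+v$, $r=\infty$ and $\tau>1$. For $n\ge1$, let $a_n$ be the midpoint of $I_n=(-1)^n[1+2^{-n},1+2^{1-n}]$, and put
\[
c_n=e^{-n^2},\qquad f_n(x)=c_n+\tfrac12c_n^2(x-a_{n+1})^2 .
\]
Set $f=f_n$ on $I_n$, and continue $f_1$ and $f_2$ outwards to infinity. On the gap between $I_{n+2}$ and $I_n$, set $f=(1-\chi)f_{n+2}+\chi f_n$, where $\chi$ is a rescaled copy of a fixed smooth monotone cutoff. Set $f=e^{-1/(1-x^2)}$ on $(-1,1)$, and $f(\pm1)=0$.

On $I_n$ and on this gap we have $f^{(m)}=O(2^{mn}c_n)$, so $f$ is smooth. On the gap $f_n>f_{n+2}$, and both functions increase with $|x|$. So $f$ has compact sublevels and exactly three critical points, $0$ and $\pm1$.

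Fix any parameters, and let $x\in I_n$ with $n$ large. Then $A_{\delta_0}=c_n^2(1+O(c_n^{2\tau-2}))$, so $j=0$ and
\[
x-w=a_{n+1}+O(c_n^{2\tau-2})\in I_{n+1}.
\]
This step lowers $f$ by $(1+o(1))c_n$, while $\langle g,w\rangle=O(c_n^2)$. So $t=1$ is accepted. Thus every BNQN sequence starting in $I_n$ clusters at both $1$ and $-1$.
\end{example}

\begin{example}[Condition (C2)]
Switching between two learning rates can stabilise a generalised saddle point, as in sliding mode control \cite{U}. On $\R^3$, with $R_x(v)=x+v$ and $r=1$, let
\[
f(s,u,z)=s^2\big(\tfrac12+u+z\big)-u^2 .
\]
Every point $(0,0,z)$ is a generalised saddle point. For a small $h>0$, let
\[
L(x)=\max\Big\{1+\max_{\|y-x\|\le1}\|\nabla^2f(y)\|,\ \frac1{6h}+12z-32u+(2-2h)s^2\Big\}.
\]
This is an admissible $L$, and it equals the second expression near $0$. Take $(\alpha,\beta,\delta_0)$ close to $(\frac12,\frac13,3h)$, and define a small number $z_*$ by $\alpha/\delta_0=\frac1{6h}+12z_*$. For $s>0$, introduce new coordinates by
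\begin{gather*}
Z=\frac{z-z_*}{s^2}=\frac12+\frac{h(2+\zeta)}4,\qquad W=\frac u{s^2}=\frac14+\frac{h(2+\omega)}{16},\\
P=2\zeta-\omega,\qquad Q=3\zeta-2\omega .
\end{gather*}
Near $0$ we have $L-\alpha/\delta_0=hs^2Q$. So the algorithm uses $t=\delta_0\approx3h$ if $Q<0$, and $t=\beta\delta_0\approx h$ if $Q\ge0$. With $\eta=2u+2z$, one step is
\[
s'=(1-t-t\eta)s,\qquad Z'=\frac{Z-t}{(1-t-t\eta)^2},\qquad W'=\frac{(1+2t)W-t}{(1-t-t\eta)^2}.
\]

Let $D=\{|P|\le\frac1{10},\ |Q|\le\frac1{20}\}$. First put $\eta=0$ and $t=(2+\sigma)h$, with $\sigma=\pm1$. On $D$, up to errors $O(h^2)$, we get $\zeta'=\zeta+2t(\zeta-\sigma)$ and $\omega'=\omega+4t(\omega-\sigma)$. Equivalently,
\[
P'=P+4t(Q-P)+O(h^2),\qquad Q'=Q+t(2\sigma-12P+10Q)+O(h^2).
\]
Thus $|P'|\le\frac1{10}-\frac t5+O(h^2)$. Also $|12P-10Q|\le1.7$ on $D$, so for small $h$ the increment $Q'-Q$ is $O(h)$ and has the sign of $\sigma$. Therefore the map with $\sigma=1$ sends $D\cap\{Q\le0\}$ into the interior of $D$, and the map with $\sigma=-1$ does the same for $D\cap\{Q\ge0\}$.

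Fix such an $h$. By compactness, these inclusions persist when $\eta$ is small and $t$ is close to $3h$ or $h$, respectively. On $D$, the number $\eta$ is small whenever $s$ and $z_*$ are. So for a small $s_0$, the set $\{0<s<s_0,\ (P,Q)\in D\}$ is mapped into itself, and $s$ decays geometrically on it. For an open set of parameters, an open set of initial points therefore converges to the generalised saddle point $(0,0,z_*)$.
\end{example}

\begin{example}[Condition (C3)]
It is known that a badly chosen retraction can destroy saddle avoidance \cite{MB1}. We show that \eqref{extra} does not prevent this. On $\R^2$, let $f(x,y)=F(x)+\frac12E(x)y^2$, where $F$ and $E$ are smooth, with $F(x)=|x|$ and $E(x)=1$ for $|x|\ge1$. Choose them so that $0$ is the only critical point of $F$ and $F''(0)>0>E(0)$. Then the origin is a saddle point.

Let $\theta$ be smooth with compact support, vanishing near $0$, with $|\theta|\le\frac12$ and $\theta(a)=1+a$ on $[-0.7,-0.6]$. Let $\psi$ be smooth, with $\psi(y)=y$ near $0$, $|\psi'|\le1$ and $|\psi|\le\epsilon$. Take $r=2$ and
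\[
R_{(x,y)}(a,b)=\big(x+a,\ y+b-\theta(a)\psi(y)\big).
\]
Each $R_p$ is a diffeomorphism. Let
\[
L(p)=\max\Big\{1.1,\ \max_{\|v\|\le2}\|\nabla^2(f\circ R_p)(v)\|\Big\}.
\]
For small $\epsilon$, \eqref{extra} holds. Near $(4,0)$ the inner maximum is $1+O(\epsilon)$, so $L=1.1$ there.

Let $\alpha>0.8$ and $0.6<\delta_0<0.7$. At a point $(x,y)$ near $(4,0)$ we have $g=(1,y)$ and $t=\delta_0$, so the next point is $(x-\delta_0,0)$. The axis $\{y=0\}$ is invariant. On it, $f$ has compact sublevels and the origin is the only critical point. By 1i), every sequence starting near $(4,0)$ converges to this saddle point.
\end{example}

\end{document}
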